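# Instance-Optimal Sampling Bounds for the Gibbs Distributions of MultiLayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gibbs distributions that Lan, Guo and Barner attach to the layers of a Multilayer Perceptron (MLP). We ask how many independent neurons must be drawn from the last hidden layer to generate one exact draw from the output layer. First, we show that a single draw, as in a Markov chain, suffices only if the output layer ignores or relabels the hidden neuron. Second, we show that the answer at a hidden distribution $p$ is governed by an explicit sensitivity $\Gamma(p)$ of the partition function. Every exact sampler needs $\Omega(\Gamma(p))$ draws on average, and one sampler attains this at all $p$ simultaneously, up to a factor independent of the activations and biases. The factor is $O(D\log L)$ for integer weights of degree $D$ and $L$ classes, and polynomial in $D$ and the width $T$ for real weights. Finally, we prove that the factors $D$, $\log L$ and $T$ are essentially necessary. In particular, sampling from $p^\beta$ with $\beta>1$ costs $\Theta(T)$ draws in the worst case when $\beta$ is not an integer, in contrast with the known $\Theta(T^{1-1/\beta})$ for integers.

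## 1 Introduction

To read an MLP as a chain of random variables, we need a rule that produces the variable of one layer from that of the previous layer. Such a rule should meet four criteria: (i) its output has exactly the right distribution; (ii) it sees only samples from the previous layer, and not the input; (iii) it allows general real weights; and (iv) it uses nearly as few samples as possible at every input, including inputs where some neurons are extremely improbable.

Lan *et al.* [1] define the random variable of a layer as a neuron chosen by the softmax of the activations. They write the output distribution as a product of experts [2] in the hidden probabilities, and they describe the layers as a Markov chain. However, their transition probabilities depend on the whole activation vector, and hence on the input, so they do not meet criterion (ii). The theory of Bernoulli factories [3, 4, 5] provides rules that meet (i) and (ii), but we know of optimal costs only for special products of experts. The closest result [6] treats integer powers of a distribution. Appendix A discusses these works.

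In this paper, we meet all four criteria for the output layer, whenever its distribution is determined by the hidden one. We proceed in three steps: (i) we bound the cost of every exact sampler from below by the sensitivity $\Gamma(p)$, and classify the layers that form a Markov chain; (ii) we construct samplers whose cost is comparable to $\Gamma(p)$ at every $p$; and (iii) we show that the main factors separating the two bounds cannot be removed.

## 2 Bernoulli Factory Theory

Let $\Delta$ be the set of strictly positive distributions on $\{1,\dots,T\}$, where $T\ge2$. Let $q$ be a known map from $\Delta$ to distributions on $\{1,\dots,L\}$. An *exact sampler* reads i.i.d. draws from an unknown $p\in\Delta$, stops almost surely after $N$ draws, and returns a class with distribution $q(p)$, whatever $p$ is. Its cost at $p$ is $\mathbf E_pN$. Auxiliary randomness and real arithmetic are free.

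**Theorem 1:** the information bound (Wald [7]).

Every exact sampler satisfies
$$
\mathbf E_pN\ \ge\ \Lambda(p):=\sup_{p'\in\Delta\setminus\{p\}}\frac{\mathrm{KL}[q(p)\|q(p')]}{\mathrm{KL}[p\|p']}.
$$

Indeed, when $\mathbf E_pN<\infty$, the divergence between the two laws of the stopped transcript is $\mathbf E_pN\cdot\mathrm{KL}[p\|p']$, and the output is a function of the transcript.

**Theorem 2:** powers of a coin (Mendo [8, Theorems 1 and 2]).

Let $0<A<1$. A coin with unknown head probability $x\in(0,1]$ can be turned into an $x^A$-coin with $x^{A-1}$ expected flips.

For $A\ge1$, we flip $\lfloor A\rfloor$ times and treat the fractional part only if all these flips are heads. This takes at most $A+1$ expected flips.

For nonnegative vectors, we write $|x|=\sum_tx_t$ and $x^w=\prod_tx_t^{w_t}$. For $u\in\mathbb N^T$, we write $(x)_u=\prod_t x_t(x_t-1)\cdots(x_t-u_t+1)$. Vector inequalities are coordinatewise, $e_t$ is a unit vector, and $C,c$ are positive absolute constants.

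A *batch of size $n$* consists of a Poisson$(n)$ number of fresh draws. Its counts $\xi_t$ are independent Poisson$(np_t)$ variables, so every nonnegative function $\phi$ satisfies
$$
\mathbf E[(\xi)_u\,\phi(\xi)]=(np)^u\,\mathbf E\,\phi(\xi+u).\tag{1}
$$

## 3 Lower Bounds for Multilayer Perceptrons

In this section, we define the sensitivity of an output layer and prove that it bounds the cost of every exact sampler. We then identify the layers for which one draw is enough.

**Definition 1:** the product-of-experts form of the output layer.

Let the last hidden layer have activations $f\in[0,\infty)^T$. As in [1], the hidden variable $F$ and the output variable $F_Y$ have distributions
$$
p_t\propto e^{f_t},\qquad q_l\propto\exp\Big(b_l+\sum_t\omega_{tl}f_t\Big).
$$
We require exactness for every $f$, so every $p\in\Delta$ occurs. For example, one ReLU layer with linearly independent weight vectors and unrestricted inputs attains every $f$.

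Adding a constant to all activations does not change $p$. Hence no exact sampler exists unless $\sum_t\omega_{tl}$ is the same for all $l$, and we assume this. Any softmax layer can be given this form by adding a neuron with activation zero and choosing its outgoing weights. The samplers of Section 4 then apply to it.

Set $w_{lt}=\omega_{tl}-\min_{l'}\omega_{tl'}$ and $c_l=e^{b_l}$. The matrix $w$ is nonnegative, each of its columns contains a zero, and its rows $w_l$ have a common sum $D$, the *degree*. We have
$$
q_l(p)=\frac{m_l(p)}{Z(p)},\qquad m_l(x)=c_lx^{w_l},\qquad Z(x)=\sum_{l=1}^Lm_l(x).
$$
The partition function $Z$ is nondecreasing and homogeneous of degree $D$. If $D=0$, the output ignores $f$. We therefore assume $D>0$, which implies $L\ge2$. A layer is *integer* if all $w_{lt}$ are integers.

**Definition 2:** the sensitivity.

Let $\sigma_t=\sum_{l:\,w_{lt}>0}q_l(p)$ be the probability that the output class uses neuron $t$. Define
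$$
\gamma(p)=\sup_{v\ge0,\ v\ne0}\frac1{|v|}\log\frac{Z(p+v)}{Z(p)},\qquad
\Gamma(p)=\max\Big\{\gamma(p),\ \max_t\frac{\sigma_t}{p_t}\Big\}.
$$

Homogeneity gives $\gamma(p)\le D/\min_tp_t$, and $\sum_t\sigma_t\ge1$ gives $\Gamma\ge1$. Put $\bar w_t=\sum_lq_lw_{lt}$. Then $\gamma\ge\partial_t\log Z(p)=\bar w_t/p_t$. Consequently, $\Gamma=\gamma$ if no exponent lies in $(0,1)$, and in particular for integer layers.

**Theorem 3:** every exact sampler pays the sensitivity.

For all $p\in\Delta$, we have $\Lambda(p)\ge\max_t\bar w_t/p_t$ and $\Lambda(p)\ge\gamma(p)/2$. Every exact sampler satisfies
$$
\mathbf E_pN\ge\Gamma(p)/62 .
$$

*Proof:* for a positive vector $x$ and $p'=x/|x|$,
$$
\mathrm{KL}[p\|p']=\log|x|-\sum_tp_t\log\frac{x_t}{p_t},\qquad
\mathrm{KL}[q(p)\|q(p')]=\log\frac{Z(x)}{Z(p)}-\sum_t\bar w_t\log\frac{x_t}{p_t}.
$$
Let $x_t\to0$ while the other coordinates equal those of $p$. Since column $t$ contains a zero, $Z(x)$ has a positive limit. The ratio of the divergences tends to $\bar w_t/p_t$, which proves the first claim.

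For $x=p+v$ with $v\ge0$, the first divergence is at most $|v|$. Therefore
$$
\log\frac{Z(p+v)}{Z(p)}\le\Lambda|v|+\sum_t\frac{\bar w_t}{p_t}v_t\le2\Lambda|v|,
$$
which proves the second claim.

It remains to bound $\sigma_t/p_t$. By Theorem 1, the classes with $w_{lt}\ge1/2$ have total probability at most $2\bar w_t\le2p_t\mathbf E_pN$. Let $I=\{l:0<w_{lt}<1/2\}$, and let $q_I$ be its probability.

Almost surely, the sampler does not return a class in $I$ without reading $t$. Otherwise, it would do so with positive probability after some fixed string that avoids $t$. In the limit $x_t\to0$ above, this probability would stay bounded away from zero, whereas $q_I\to0$.

Now obtain $p'$ by multiplying $p_t$ by $16$ and normalizing. Monotonicity of $Z$ gives $q_I(p')\le4q_I(p)$. A string that contains $t$ and has length at most $n=1/(30p_t)$ has likelihood ratio at least $16(1+15p_t)^{-n}\ge16e^{-1/2}>8$. Thus
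$$
\mathbf P_p(\text{output}\in I,\ N\le n)\le q_I(p')/8\le q_I(p)/2 .
$$
It follows that $\mathbf E_pN\ge q_I(p)/(60p_t)$. Adding the two groups of classes gives $\sigma_t/p_t\le62\,\mathbf E_pN$. ∎

The bound can be very large. For the first image in Table 1 of [1], three neurons have probability below $10^{-12}$. If an output layer reads these activations and has $\sigma_t\ge1/2$ for one of the three, it needs more than $10^9$ draws on average.

**Corollary 1:** only relabeling layers form a Markov chain.

The following are equivalent:

(a) there is a stochastic matrix $A$ with $q(p)=Ap$ for all $p$;

(b) $I(f;F_Y)\le I(f;F)$ for every finitely supported distribution of $f$;

(c) there are neurons $t(l)$ and constants $\lambda_l>0$ with $q_l(p)=\lambda_lp_{t(l)}$ and $\sum_{l:\,t(l)=t}\lambda_l=1$ for every $t$.

*Proof:* (c) implies (a), and (a) implies (b) by data processing. Assume (b). Give probabilities $\varepsilon$ and $1-\varepsilon$ to activation vectors with Gibbs distributions $p$ and $p'$. Then $I(f;F)=\varepsilon\,\mathrm{KL}[p\|p']+O(\varepsilon^2)$, and likewise for $F_Y$. Hence $\Lambda\le1$.

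Theorem 3 gives $\bar w_t\le p_t$, and summing gives $D\le1$. An exponent $w_{lt}\in(0,1)$ would make $\bar w_t/p_t\ge w_{lt}q_l/p_t$ unbounded as $p_t\to0$. Therefore every row is a unit vector $e_{t(l)}$, so $D=1$ and $\bar w=p$. The last identity says that $\sum_{l:\,t(l)=t}c_l=Z(p)$ for all $t$ and $p$, which is (c). ∎

## 4 Exact Samplers for Multilayer Perceptrons

In this section, we construct samplers that match Theorem 3 without knowing $p$. Rejection sampling requires bounded estimates of the monomials $m_l(p)$, and truncation normally introduces bias. Using (1), we truncate in a way that multiplies all the monomials by the same factor, which then cancels.

An *attempt of size $n$* uses fresh draws. For some number $a_n=a_n(p)$, it returns each class $l$ with probability $a_nq_l(p)$, and otherwise fails. Put $a_*=1/150$. We run attempts of sizes $n_i=(1+a_*/2)^i$, $i=0,1,\dots$, until one succeeds. Let $R_i$ be the probability that attempt $i$ is run.

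**Lemma 1:** restarting.

Suppose that $n_*\ge1$ and that $a_n\ge a_*$ for all $n\ge n_*$. Then the procedure stops almost surely, its output has distribution $q(p)$, and
$$
\sum_iR_ia_{n_i}=1,\qquad\sum_iR_in_i\le Cn_* .
$$

*Proof:* only the last inequality needs an argument. The first size that reaches $n_*$ is at most $2n_*$, and the earlier sizes form a geometric series. From there on, the ratio of consecutive terms $R_in_i$ is at most $(1-a_*)(1+a_*/2)\le1-a_*/2$. ∎

**Theorem 4:** integer layers.

Every integer layer has an exact sampler such that, for all $p\in\Delta$,
$$
\mathbf E_pN\le C\,D\log L\cdot\Gamma(p).
$$

*Proof:* for $y\in\mathbb N^T$, define
$$
\hat m_l(y)=c_ln^{-D}(y)_{w_l},\qquad \hat Z(y)=\sum_l\hat m_l(y),\qquad M(y)=\max_l\hat Z(y+w_l)>0 .
$$
An attempt takes two independent batches $\xi,\xi'$ of size $n$. It returns class $l$ with probability
$$
\frac{\hat m_l(\xi)}{M(\xi')}\,\mathbf 1\{M(\xi-w_l)\le M(\xi')\},\tag{2}
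$$
understood as zero unless $\xi\ge w_l$. If (2) is nonzero for some $l$, then $\hat Z(\xi)\le M(\xi-w_l)\le M(\xi')$. Hence these probabilities sum to at most one.

By (1), the expectation of (2) is $a_nq_l(p)$, where
$$
a_n=Z(p)\,\mathbf E\,\frac{\mathbf 1\{M(\xi)\le M(\xi')\}}{M(\xi')} .
$$
Suppose that
$$
\mathbf P\big(M(\xi)\le10Z(p)\big)\ge1/2.\tag{3}
$$
By symmetry, $M(\xi)\le M(\xi')\le10Z(p)$ then has probability at least $1/8$, so $a_n\ge1/80$.

We prove (3) by bounding moments. Vandermonde's identity reads $(\xi+u)_w=\sum_{i\le w}\binom wi(u)_{w-i}(\xi)_i$. Together with (1), it shows that every nonnegative nondecreasing $\phi$ and every $u\in\mathbb N^T$ satisfy
$$
\mathbf E[\hat m_l(\xi+u)\,\phi(\xi+u)]\le m_l(p+u/n)\,\mathbf E\,\phi(\xi+u+w_l).
$$
Let $\mu_j(r)=\max_{|u|\le r}\mathbf E\,\hat Z(\xi+u)^j$. Taking $\phi=\hat Z^{j-1}$ and summing over $l$ gives
$$
\mu_j(r)\le Z(p)\,e^{\gamma r/n}\,\mu_{j-1}(r+D).
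$$
Since $\mu_0=1$, iteration yields $\mu_j(D)\le Z(p)^j\exp\big(\gamma Dj(j+1)/(2n)\big)$.

Choose $j=\lceil\log 2L\rceil$ and $n_*=jD\Gamma(p)$. For $n\ge n_*$, we obtain $\mathbf E\,M(\xi)^j\le L\,(eZ(p))^j$. Markov's inequality gives $\mathbf P(M(\xi)>e^2Z(p))\le Le^{-j}\le1/2$, which implies (3). Each attempt uses $2n$ expected draws, so Lemma 1 completes the proof. ∎

Real exponents have no falling factorials, so we replace them by the following coin. A *round* is an independent copy of a random set $H\subseteq\{1,\dots,T\}$ with unknown marginals $\alpha_t=\mathbf P(t\in H)>0$. The memberships within one round may be dependent.

**Lemma 2:** monomial coins.

Let $w\ge0$ have sum $D>0$ and at most $s$ non-integer entries. There is an algorithm that flips an $\alpha^w$-coin using an expected number of rounds at most
$$
D+4s^2\Big(1+\alpha^w\max_{t:\,w_t>0}\frac1{\alpha_t}\Big).
$$

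The proof is given in Appendix B.

**Theorem 5:** real layers.

Let $d=\lceil D\rceil$, and let $s\le T$ be the largest number of non-integer entries in a row of $w$. There is an exact sampler such that, for all $p\in\Delta$,
$$
\mathbf E_pN\le C\,(d+s^2)\,d^2\,T\log(Td)\cdot\Gamma(p).
$$

*Proof:* put $\kappa=\lceil\log(8Td)\rceil$, $h=4d^2\kappa$, and $n_*=hT\Gamma(p)$.

An attempt first takes a pilot batch $\xi'$ of size $n$ and sets
$$
J=e^{2/d}(\xi'+h\mathbf 1),\qquad G=\{y\in\mathbb N^T:y+\mathbf 1\le J\}.
$$
Condition on $J$, and let $g>0$ be the probability that a fresh batch of size $n$ lies in $G$. We make a round from a fresh batch $\xi$ by putting $t$ in $H$ with probability $\xi_t\mathbf 1_G(\xi-e_t)/J_t\le1$. By (1),
$$
\alpha_t=np_tg/J_t .
$$

Next, the attempt takes one fresh batch and fails unless it lies in $G$. It then proposes $l$ with probability $m_l(J)/Z(J)$ and accepts it with the $\alpha^{w_l}$-coin of Lemma 2. All rows have sum $D$, so the probability of returning $l$ is
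$$
g^{D+1}\,r\,q_l(p),\qquad\text{where } r=Z(np)/Z(J).
$$
Averaging over the pilot shows that this is a valid attempt.

To bound its success probability, define
$$
\zeta(y)=\max_t\Big|\log\frac{y_t+h}{np_t+h}\Big|,\qquad r_n=\frac{Z(p)}{Z(p+(h/n)\mathbf 1)}\le1 .
$$
Appendix C proves that a batch satisfies
$$
\mathbf P(\zeta(\xi)>1/d)\le\frac1{4d},\qquad\mathbf E\,e^{2d\zeta(\xi)}\le e^2.\tag{4}
$$
If $\zeta(\xi')\le1/d$, then $e^{1/d}(np+h\mathbf 1)\le J\le e^{3/d}(np+h\mathbf 1)$. In this case $r\ge e^{-3}r_n$. Moreover, every batch with $\zeta\le1/d$ lies in $G$, so $g^{D+1}\ge(1-1/(4d))^{2d}\ge1/2$. Consequently,
$$
a_n\ge\tfrac34\cdot\tfrac12\,e^{-3}r_n\ge r_n/54.\tag{5}
$$
For $n\ge n_*$, we have $r_n\ge e^{-\gamma Th/n}\ge e^{-1}$, and hence $a_n\ge a_*$.

We now bound the cost. By Lemma 2, the expected number of batches given $J$ is at most
$$
2+D+4s^2+4s^2\,g^Dr\sum_lq_l\max_{t:\,w_{lt}>0}\frac{J_t}{np_t}.
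$$
Write $\zeta=\zeta(\xi')$. We always have $r\le e^{D\zeta}r_n$ and $J_t\le e^{2+\zeta}(np_t+h)$. In addition,
$$
\sum_lq_l\max_{t:\,w_{lt}>0}\Big(1+\frac h{np_t}\Big)\le1+\frac hn\sum_t\frac{\sigma_t}{p_t}\le1+\frac{n_*}n .
$$
Each batch uses $n$ expected draws. By (4) and (5), an attempt therefore uses at most
$$
(2+D+4s^2)\,n+4e^4s^2r_n(n+n_*)\ \le\ C(d+s^2)\,n+Cs^2a_nn_*
$$
expected draws. The two sums in Lemma 1 bound the total by $C(d+s^2)n_*$. ∎

Combined with Theorem 3, these theorems show that no exact sampler, even one tuned to a particular $p$, improves on ours by more than the stated factors. They also classify the layers that can be sampled at bounded expected cost.

**Corollary 2:** layers of bounded cost.

The following are equivalent:

(a) some exact sampler has $\sup_p\mathbf E_pN<\infty$;

(b) $\sup_p\Lambda(p)<\infty$;

(c) no exponent lies in $(0,1)$, and $De_t$ is a row of $w$ for every $t$.

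*Proof:* (a) implies (b) by Theorem 1. Under (b), Theorem 3 shows that $\gamma$ and $\bar w_t/p_t$ are bounded. As in Corollary 1, this excludes exponents in $(0,1)$. If $De_t$ were not a row, then $Z(p)\to0$ as $p\to e_t$, while $Z(p+\mathbf 1)\ge Z(\mathbf 1)$. This would make $\gamma$ unbounded, so (c) holds.

Under (c), $Z$ is positive and has bounded partial derivatives on the closed simplex. By homogeneity, the gradient of $\log Z$ is bounded on $\{|x|\ge1\}$. Thus $\Gamma=\gamma$ is bounded, and Theorem 5 gives (a). ∎

## 5 Tightness Results

In this section, we examine the factors in Theorems 4 and 5 on two families of layers. The first is *tempering*, $q_t\propto p_t^\beta$, which multiplies all activations by $\beta>0$. It has $L=T$, $D=\beta$ and $Z(x)=\sum_tx_t^\beta$.

**The factors $D$ and $T$ are necessary, and the cost of tempering depends on whether $\beta$ is an integer.**

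**Theorem 6:** the cost of tempering.

(i) If $\beta$ is an integer, the sampler of Theorem 4 has $\mathbf E_pN\le C\beta^2/\|p\|_\beta$. Every exact sampler has $\mathbf E_pN\ge c/\|p\|_\beta$. When $T=2$, every exact sampler has $\mathbf E_pN\ge\beta^2$ at $p=(1/2,1/2)$.

(ii) If $\beta$ is not an integer, there is $c_\beta>0$ such that every exact sampler has $\mathbf E_pN\ge c_\beta T$ at some $p$ with $\max_tp_t\le4\min_tp_t$.

(iii) If $\beta>1$ is not an integer, some exact sampler has $\mathbf E_pN\le C_\beta T$ at every $p$.

Up to constants depending on $\beta$, part (i) is the theorem of [6]. We include it to identify the optimal order $\beta^2$ of the constant.

*Proof of (i):* if $\xi_t\ge2\beta^2$, then $(\xi_t+\beta)_\beta\le(1+1/\beta)^\beta(\xi_t)_\beta\le e(\xi_t)_\beta$. Otherwise $(\xi_t+\beta)_\beta\le(3\beta^2)^\beta$. Hence
$$
M(\xi)\le(1+e)\hat Z(\xi)+(3\beta^2/n)^\beta .
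$$
For $n\ge3\beta^2/\|p\|_\beta$, this has expectation below $5Z(p)$. Thus (3) holds, and Lemma 1 gives the upper bound.

The choice $v=\|p\|_\beta e_1$ at least doubles $Z$, so $\gamma\ge\log2/\|p\|_\beta$ and Theorem 3 applies. For $p=(1/2,1/2)$, take $p'\propto(e^\theta,e^{-\theta})$ in Theorem 1. The ratio is $\log\cosh(\beta\theta)/\log\cosh\theta$, which tends to $\beta^2$ as $\theta\to0$.

*Proof of (ii):* for $b\ge0$, let $\pi_b(y)\propto y^b$ on $\{1,2,4\}$. Let $\psi$ take the values $4^\beta,-2^{\beta+1},1$ at these three points. Then
$$
\mathbf E_{\pi_b}\psi=\frac{(2^\beta-2^b)^2}{1+2^b+4^b}.
$$
This vanishes at $b=\beta$ and has a positive infimum over integers $b\ge0$. Hence $\pi_\beta$ has total variation distance at least some $\eta=\eta(\beta)>0$ from every mixture of $\pi_0,\pi_1,\dots$.

Draw $x_1,\dots,x_T$ independently and uniformly from $\{1,2,4\}$, and put $p=x/|x|$. Generate the draws by merging independent Poisson processes of rates $x_t$. Let $\tau$ be the output. By exactness and the law of large numbers, the law of $x_\tau$ is within $\eta/3$ of $\pi_\beta$ once $T$ is large in terms of $\beta$.

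Put $\delta=\eta/9$, and let $E$ be the event that the sampler stops using only the arrivals up to time $\delta$. Condition on those arrivals and on the auxiliary randomness. If neuron $t$ has appeared $j$ times, the conditional law of $x_t$ is proportional to $y^je^{-\delta y}$, which is within $3\delta=\eta/3$ of $\pi_j$. The conditioning determines $E$, and on $E$ it determines $\tau$. Thus the law of $x_\tau$ is within $\eta/3+\mathbf P(E^c)$ of a mixture of the $\pi_j$. It follows that $\mathbf P(E^c)\ge\eta/3$.

For large $T$, the probability of fewer than $\delta T/2$ arrivals by time $\delta$ is at most $\eta/6$. Therefore $\mathbf P(N>\delta T/2)\ge\eta/6$, and some value of $x$ has $\mathbf E_pN\ge\eta\delta T/12$. Smaller $T$ are covered by $\mathbf E_pN\ge1/62$.

*Proof of (iii):* put $k=\lceil\beta\rceil\ge2$ and $a=k-\beta\in(0,1)$. Chebyshev's sum inequality gives
$$
\sum_tp_t^{b-1}\le T\sum_tp_t^b\qquad(b\ge1).\tag{6}
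$$
Expanding $Z'(x)=\sum_tx_t^{k-1}(x_t+|x|/T)$ gives an integer layer with $T+T^2$ classes. We have $Z'(x)\ge\|x\|_k^k$ and $\partial_uZ'(x)\le2k\|x\|_\infty^{k-1}$, so its sensitivity is at most $2k/\|p\|_k$. By Theorem 4, we can propose $t$ with probability $p_t^{k-1}(p_t+1/T)/Z'(p)$ using at most $Ck^2\log T/\|p\|_k$ expected draws.

Let $\rho_t=p_t/(p_t+1/T)$. To flip a $\rho_t$-coin, repeat the following step: with probability $1/(T+1)$ return tails, and otherwise take a draw and return heads if it equals $t$. This uses $1/(p_t+1/T)$ expected draws. Using Theorem 2, flip a $\rho_t^{1-a}$-coin and, if it shows heads, a $(1-\rho_t)^a$-coin. Accept $t$ if both show heads, and otherwise start a new trial.

A trial returns $t$ with probability $T^{-a}p_t^\beta/Z'(p)$, so the sampler is exact. By (6), $Z'(p)\le2\|p\|_k^k$. Also $\sum_tp_t^\beta\ge\|p\|_k^\beta$. The expected number of trials is therefore at most $2(T\|p\|_k)^a$. Since $T\|p\|_k\ge T^{1/k}$, the proposals cost at most
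$$
Ck^2\,T\log T\cdot(T\|p\|_k)^{a-1}\le C_\beta T
$$
in total. By Theorem 2 and (6), the acceptance tests cost
$$
\frac{\sum_tp_t^{k-1}\big[\rho_t^{-a}+\rho_t^{1-a}(1-\rho_t)^{a-1}\big]}{T^{-a}\sum_tp_t^\beta}
=\frac{\sum_t\big[p_t^{\beta-1}(1+Tp_t)^a+Tp_t^\beta\big]}{\sum_tp_t^\beta}\le3T
$$
in total. ∎

For integer $\beta$ and $p=(1/2,1/2)$, we have $\Gamma\le2\beta$. Part (i) thus shows that the factor $D$ in Theorem 4 is necessary, even with two classes.

For $\beta=1/2$, the function $\log Z$ is concave, so $\Gamma=\max_tq_t/p_t\le2$ at the points in part (ii). Here $d=s=1$, so the factor $T$ in Theorem 5 is necessary.

**The factor $\log L$ is nearly optimal, although integer tempering does not need it.**

**Theorem 7:** many classes.

For infinitely many $L$, there are an integer layer and a point $p\in\Delta$ at which every exact sampler satisfies
$$
\mathbf E_pN\ge c\,\frac{D\log L}{(\log\log L)^3}\,\Gamma(p).
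$$

*Proof:* let $D\ge5$ and $n=2^{D-1}$, and let $\mathbb F$ be the field with $n^2$ elements. Compose each polynomial of degree less than $n$ with a fixed nonzero $\mathbb F_2$-linear map $\mathbb F\to\{0,1\}$. This gives an indexed family of $n^{2n}$ functions $\phi$. The values of a uniformly chosen $\phi$ at any $n$ distinct points are independent fair bits.

The neurons are the elements of $U=\mathbb F\times\{0,1\}$, together with one extra neuron for each $\phi$. Let $S_\phi\subset U$ be the graph of $\phi$, and write $x(S)=\sum_{t\in S}x_t$. The classes are the monomials of
$$
Z(x)=x(U)^D+\sum_\phi x_\phi\,\big(2x(S_\phi)\big)^{D-1}.
$$
Then $n\le\log L\le Cn\log n$. Let $I$ be the set of classes coming from $x(U)^D$.

Let $p$ spread mass $1-1/n$ uniformly over $U$ and the rest over the extra neurons. Then $Z(p)=p(U)^{D-1}$ and $q_I(p)=1-1/n\ge15/16$. For $x=p+v$, both $x(U)$ and $2x(S_\phi)$ are at most $p(U)(1+4|v|)$. Hence $Z(p+v)\le(1+4|v|)^DZ(p)$, and $\Gamma(p)\le4D$.

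Let $p^{(\phi)}$ spread mass $1-1/n$ uniformly over $S_\phi$ and put the rest on neuron $\phi$. Then $Z(p^{(\phi)})>0$ and $q_I(p^{(\phi)})\le1/2$. Put $m=n/16$, and let $E$ be the event that the sampler returns a class in $I$ within $m$ draws. Its probability is a polynomial in the source distribution and is at most $q_I$ on $\Delta$. By continuity, it is at most $1/2$ under every $p^{(\phi)}$.

Compare $m$ draws from $p$ with $m$ draws from $p^{(\phi)}$ for a uniformly chosen $\phi$. They can be coupled to agree unless an extra neuron appears or a first coordinate repeats. Their total variation distance is at most $2m/n+m^2/(2n^2)=1/8+1/512$. Therefore
$$
\mathbf P_p(N>m)\ge q_I(p)-\mathbf P_p(E)\ge\tfrac{15}{16}-\tfrac12-\tfrac18-\tfrac1{512}>\tfrac14 .
$$
We obtain $\mathbf E_pN/(D\Gamma(p))\ge n/(256D^2)$. The claim follows from $n\ge c\log L/\log\log L$ and $D\le C\log\log L$. ∎

## 6 Conclusions

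The hidden and output Gibbs variables of an MLP form a Markov chain for all activations only in degenerate cases. When the hidden distribution determines the output distribution, the link can instead be realized with repeated draws. The sensitivity of the partition function gives their optimal number at every input, up to factors depending only on the degree and the layer sizes.

We have not determined the best dependence on $d$ and $s$ in Theorem 5. We also leave open the link between two ReLU hidden layers, where the product-of-experts formula is no longer exact.

## Appendix

### A Related works about exact sampling from unknown distributions

**Exact probability powering [6].** This is the closest work. For a fixed integer $k\ge2$, it shows that exact sampling from the normalization of $p^k$ has optimal cost of order $1/\|p\|_k$ at every $p$, with constants depending only on $k$. Theorems 3–5 treat arbitrary sums of monomials of a common degree, including real exponents. Theorems 6(ii) and 7 show that, in this generality, the cost can exceed the sensitivity by factors that grow with the layer sizes.

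**Keane and O'Brien [3]; Nacu and Peres [4]; Morina *et al.* [5].** The first two papers characterize the functions of a coin that can be simulated, and relate fast simulation to analyticity. The third constructs exact samplers for rational maps between simplices, which include our integer layers. Our contribution for those layers is the cost bound, not the existence of a sampler.

**Dughmi *et al.* [9].** Their Bernoulli race proposes a class and accepts it with a coin. Our attempts follow this pattern. The added ingredient is the truncation that keeps the classes in exact proportion while making the acceptance probability constant.

**Mendo [8].** This paper supplies the power coins used in Lemma 2 and Theorem 6(iii).

**Li and Liu [10].** They use ratios of KL divergences as conversion rates between experiments under sequential sampling, with the same lower bound as Theorem 1. We study a single output, uniformly as $p$ approaches the boundary of the simplex.

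**Acharya *et al.* [11].** They show that estimating Rényi entropy of order $\beta>1$ takes order $T^{1-1/\beta}$ samples for integer $\beta$, and nearly linearly many otherwise. Theorem 6 is a counterpart for sampling, proved by a different argument.

**Janson *et al.* [12].** The moment recursion in Theorem 4, which plants one monomial at a time, adapts their method for subgraph counts.

### B The proof of Lemma 2

First use $\lfloor w_t\rfloor$ separate rounds for each $t$, and return tails unless $t\in H$ in all of them. This takes at most $D$ rounds.

Let $B_1$ be the set of non-integer coordinates. If it is empty, return heads. Otherwise, let $a_t\in(0,1)$ be the fractional parts, and put
$$
\pi=\prod_{t\in B_1}\alpha_t^{a_t},\qquad\alpha_{\min}=\min_{t\in B_1}\alpha_t,\qquad V=\max\{1,\pi/\alpha_{\min}\}.
$$
It suffices to flip a $\pi$-coin with at most $4s^2V$ expected rounds.

We construct sets $B_1\supset B_2\supset\cdots$ by removing one element at a time. Write $S_i=\mathbf P(H\cap B_i\ne\emptyset)$ and $A_i=\sum_{t\in B_i}a_t$. An *$i$-round* repeats rounds until $H$ meets $B_i$ and keeps the last one. Its expected cost is $1/S_i$ rounds. A $0$-round is an ordinary round, and $S_0=1$.

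For $i=1,\dots,|B_1|$, perform three steps:

1. Use the event $H\cap B_i\ne\emptyset$ in $(i-1)$-rounds, with Theorem 2, to flip an $(S_i/S_{i-1})^{A_i}$-coin.
2. Take a fresh $i$-round, and let $t_i$ be the least element of $H\cap B_i$.
3. Use the event $t_i\in H$ in fresh $i$-rounds to flip an $(\alpha_{t_i}/S_i)^{a_{t_i}}$-coin. Set $B_{i+1}=B_i\setminus\{t_i\}$.

Return tails as soon as a coin in step 1 or 3 shows tails. Return heads if none does.

The law of $t_i$ depends only on $B_i$, so for the analysis we may draw the whole order $t_1,t_2,\dots$ in advance. Put $\Pi_i=\prod_{j<i}\alpha_{t_j}^{a_{t_j}}$. Given the order, induction shows that stage $i$ is reached with probability $\Pi_iS_{i-1}^{A_i}$, and its second step with probability $\Pi_iS_i^{A_i}$. The probability of heads is $\pi$ for every order, so the coin is exact.

We claim that $\Pi_iS_i^{A_i-1}\le V$. This is clear if $A_i\ge1$. If $A_i<1$, then $S_i\ge\alpha_{\min}$ gives
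$$
\Pi_iS_i^{A_i-1}\le\Pi_i\,\alpha_{\min}^{A_i}/\alpha_{\min}\le\pi/\alpha_{\min}.
$$

Now condition on $t_1,\dots,t_{i-1}$ and count expected rounds, including the probability of reaching each step.

- If $A_i<1$, step 1 costs $\Pi_iS_{i-1}^{A_i-1}(S_i/S_{i-1})^{A_i-1}=\Pi_iS_i^{A_i-1}\le V$. If $A_i\ge1$, it costs at most $\Pi_iS_{i-1}^{A_i-1}(A_i+1)\le s+1$.
- Step 2 costs $\Pi_iS_i^{A_i-1}\le V$.
- Since $t_i=t$ has probability at most $\alpha_t/S_i\le1$, step 3 costs at most $\Pi_iS_i^{A_i-1}\sum_{t\in B_i}(\alpha_t/S_i)^{a_t}\le sV$.

There are at most $s$ stages, so the total is at most $s(2s+2)V\le4s^2V$. ∎

### C The derivation of the concentration bound (4)

Let $X$ be Poisson$(\lambda)$, and put $W=(X+h)/(\lambda+h)$. For every integer $i$, identity (1) gives
$$
\mathbf E(X+h)^{i+1}=h\,\mathbf E(X+h)^i+\lambda\,\mathbf E(X+h+1)^i .
$$
The ratio $(X+h+1)^i/(X+h)^i$ lies between $e^{-|i|/h}$ and $e^{|i|/h}$. Hence so does $\mathbf EW^{i+1}/\mathbf EW^i$. Starting from $\mathbf EW^0=1$, we obtain $\mathbf EW^{\pm j}\le e^{j^2/h}$ for every integer $j\ge1$.

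Take $j=2d\kappa$, so that $j^2/h=\kappa$. Summing over the neurons and the two signs gives
$$
\mathbf E\,e^{2d\kappa\zeta(\xi)}\le2Te^\kappa .
$$
Markov's inequality gives $\mathbf P(\zeta(\xi)>1/d)\le2Te^{-\kappa}\le1/(4d)$. Jensen's inequality gives $\mathbf E\,e^{2d\zeta(\xi)}\le(2Te^\kappa)^{1/\kappa}\le e^2$. ∎
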